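\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\Eo}{\mathcal{E}_0}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\title{Overconfidence Forces Overfitting:\\
Distribution-Free Lower Bounds on the\\
Noise Variance of Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenlearning framework of \citet{simon} predicts that kernel ridge regression (KRR) on $n$ samples amplifies label noise by the factor $\Eo=n/\Delta$, where $\Delta=n-\sum_i\Ln_i^2$ and $\Ln_i$ is the learnability of the $i$th kernel eigenmode. The prediction assumes Gaussian universality. We ask what survives without that assumption when the $\Ln_i$ are the true learnabilities. For every Mercer kernel of finite trace, every distribution of i.i.d.\ inputs and every nonnegative ridge, we prove
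\[
\Eo-1\;\ge\;\frac12\cdot\frac{n-\Delta}{\Delta+6}.
\]
The constant $1/2$ cannot be raised to $0.73$, there is no matching upper bound, and the eigenvalues alone give no nontrivial lower bound. We also bound the lower tail. For $t\ge1$ and $\eta=t(\Delta+1)/n\le1$, the variance due to unit label noise at a random test point is at most $t$ with probability $O(\eta\log(e/\eta))$. This is optimal up to the logarithm. The method yields:
\begin{enumerate}[i)]
\item a speed limit for learning curves, which contains the variance bounds of \citet{mourtada} and \citet{holz};
\item a bias--variance tradeoff, with the optimal exponent, for any $n$ eigenfunctions;
\item a double descent peak at most test points, with high probability, for ridgeless regression with any square-integrable features whose design matrix has full rank; and
\item a peak at a sharp drop in the spectrum, assuming only a small-ball condition on the leading modes.
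\end{enumerate}
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) obeys a conservation law. \citet{simon} showed that $n$ training samples supply at most $n$ units of \emph{learnability}, of which each kernel eigenmode receives a share $\Ln_i\in[0,1]$. They then expressed the generalization of KRR in terms of these shares. In particular, they estimated the \emph{overfitting coefficient} $\Eo$, the test error on labels of pure unit noise, as
\begin{equation}\label{eq:pred}
\Eo\approx\frac{n}{n-\sum_i\Ln_i^2}.
\end{equation}
They read this formula as saying that overfitting is overconfidence: the denominator vanishes when the kernel commits its whole budget to $n$ modes.

The conservation law is exact. Equation~\ref{eq:pred} is derived by replacing the eigenfunctions with independent Gaussian variables, and the eigenfunctions of a real kernel need not behave that way. So it is natural to ask whether some unusual kernel or input distribution could be overconfident without overfitting. The conservation law does not forbid this. A simple linear estimator gives learnability one to $n$ modes and has $\Eo=2$.

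We prove that KRR cannot do so. With the true learnabilities, Equation~\ref{eq:pred} is a lower bound on the noise variance $\Eo-1$, up to a factor of two and an additive constant in the denominator (Theorem~\ref{thm:mean}). We assume only i.i.d.\ inputs and a Mercer expansion of finite trace. The kernel may have infinite rank, and the ridge may be any nonnegative number.

A large mean may come from rare, nearly singular training sets or from rare test points. Our second result rules out this explanation. When the denominator of Equation~\ref{eq:pred} is small compared with $n$, a bound of the same order holds at most test points for most training sets (Theorem~\ref{thm:tail}).

Examples show how little room is left. The best constant in Theorem~\ref{thm:mean} lies between $1/2$ and $0.73$, and Theorem~\ref{thm:tail} is tight up to a logarithm. We do not close these two gaps. Outside universality, Equation~\ref{eq:pred} fails by an unbounded factor as an upper bound. It also fails by an unbounded factor as a lower bound if the $\Ln_i$ are estimated from the eigenvalues.

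Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:examples} gives the examples. Section~\ref{sec:vignettes} treats applications (i)--(iv) of the abstract in four short vignettes. Proofs are in the appendices.

\subsection{Related work}

Risk estimates equivalent to those of \citet{simon} were obtained by \citet{sollich}, \citet{jacot} and \citet{canatar}, among others. They have been proved under concentration assumptions on the features by \citet{cheng} and \citet{misia}. \citet{halees} showed that there are limits to what the spectrum alone can say about learning curves, and \citet{turnbull} report a recent setting in which universality fails.

The closest results to ours are two distribution-free bounds for ridgeless regression with $M<\infty$ features and a design matrix of full rank. In our notation they are
\begin{equation}\label{eq:known}
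\Eo-1\ge\frac{M}{n-M+1}\quad(M\le n),
\qquad\qquad
\Eo-1\ge\frac{n}{M-n+1}\quad(M\ge n).
\end{equation}
The first is due to \citet{mourtada} and the second to \citet{holz}. \citet{ghosh} prove a bound of order $n/M$ for linear predictors that fit below the noise level. These are bounds on the mean, and they say nothing when $M=\infty$. We replace $|M-n|$ by a quantity that makes sense at any rank and any ridge, and we control the lower tail as well. For $M\le n$, Mourtada's leverage score identity already implies a bound in probability. For $M>n$, the probabilistic bounds of \citet{muthu} require conditions such as boundedness or sub-Gaussianity of the features.

For kernels of infinite rank, \citet{rakhlin}, \citet{li} and \citet{haas} prove lower bounds for interpolation under regularity assumptions on the kernel and the inputs. \citet{haas} also give a general bound in terms of the eigenvalues of random kernel matrices. We know of no earlier distribution-free bound of the form of Equation~\ref{eq:pred}. The heavy upper tails that can dominate the mean risk are studied by \citet{zhu}.

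From \citet{mourtada} and \citet{holz} we take the idea of combining leave-one-out identities with exchangeability. Our Lemma~\ref{lem:bessel} is a weighted variant of Selberg's form of Bessel's inequality. The Cauchy--Binet formula and elementary symmetric polynomials are standard tools in volume sampling \citep{belhadji}, and the latter appear in the Fermi gas analogy of \citet{simon}. We apply them to i.i.d.\ samples.

\section{Preliminaries and notation}\label{sec:prelim}

The training inputs $\D=(x_1,\dots,x_n)$, $n\ge1$, and the test input $x$ are i.i.d.\ from a distribution $p$. Labels are values of a target $f\in L^2(p)$ plus independent $\mathcal N(0,\epsilon^2)$ noise. Throughout, a \emph{kernel} is a function with a pointwise convergent Mercer expansion
\[
K(x,x')=\sum_{i\ge1}\lambda_i\phi_i(x)\phi_i(x'),
\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad\sum_i\lambda_i<\infty,
\]
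where the modes $\phi_i$ are orthonormal in $L^2(p)$. There may be finitely or infinitely many modes.

With ridge $\delta\ge0$, the KRR predictor is
\[
\hat f(x)=\sum_{j=1}^n\ell_j(x)\,y_j,
\qquad
\ell(x)=(\Kb_{\D\D}+\delta\,\Id)^{+}\,\mathbf k_{\D x},
\]
where $[\Kb_{\D\D}]_{jk}=K(x_j,x_k)$ and $[\mathbf k_{\D x}]_j=K(x_j,x)$. The pseudoinverse allows the kernel matrix to be singular. We define the \emph{noise gain} and the overfitting coefficient by
\[
N(x)=\sum_{j=1}^n\ell_j(x)^2,
\qquad
\Eo=1+\E_{\D,x}\,N(x)\in[1,\infty].
\]
Given $\D$ and $x$, the prediction $\hat f(x)$ has variance $\epsilon^2N(x)$. The mean squared error against a noisy test label is therefore at least $\epsilon^2\Eo$ for every target, with equality for $f=0$.

\subsection{True learnabilities}

Following \citet{simon}, the $\D$-learnability of mode $i$ is $\langle\phi_i,\hat f\rangle$ when $\hat f$ is trained on noiseless values of $\phi_i$. Writing $\boldsymbol\phi_i=(\phi_i(x_j))_{j\le n}$, this quantity and its mean are
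\begin{equation}\label{eq:L}
\Ln_i^{\D}=\lambda_i\,\boldsymbol\phi_i^\top(\Kb_{\D\D}+\delta\,\Id)^+\boldsymbol\phi_i,
\qquad
\Ln_i=\E\,\Ln_i^\D .
\end{equation}
They show that $\Ln_i^\D\in[0,1]$ and $\sum_i\Ln_i^\D\le n$. At zero ridge, the sum equals the rank of $\Kb_{\D\D}$. Under universality they also estimate $\Ln_i\approx\lambda_i/(\lambda_i+\kappa)$ for a constant $\kappa$. We never use that estimate: $\Ln_i$ always denotes the exact mean in Equation~\ref{eq:L}.

\section{Slack and the price of overconfidence}\label{sec:main}

We call the denominator of Equation~\ref{eq:pred} the \emph{slack}:
\[
\Delta=n-\sum_i\Ln_i^2 .
\]

\begin{proposition}\label{prop:basic}
The slack has the following properties.
\begin{enumerate}[(a)]
\item $\Delta=\big(n-\sum_i\Ln_i\big)+\sum_i\Ln_i(1-\Ln_i)$, and $0\le\Delta\le n$.
\item For any set $S$ of $n$ modes, $\Delta\le2\sum_{i\in S}(1-\Ln_i)$.
\item If there are $M$ modes, then $\Delta\le n-(\sum_i\Ln_i)^2/M$. If also $\delta=0$ and $\Kb_{\D\D}$ has rank $\min(n,M)$ almost surely, then $\Delta\le|M-n|$.
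\end{enumerate}
\end{proposition}

By (a), slack consists of unspent budget and of budget spread over partly learned modes. By (b), a kernel that nearly learns $n$ modes has little slack, however many other modes it has. By (c), slack generalizes the distance to the interpolation threshold.

Our first theorem concerns the mean noise gain. For comparison, Equation~\ref{eq:pred} predicts $\Eo-1=(n-\Delta)/\Delta$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{theorem}[Overconfidence forces overfitting]\label{thm:mean}
For every kernel, every input distribution, every $\delta\ge0$ and every $n\ge1$,
\begin{equation}\label{eq:mean}
\Eo-1\ge\frac12\cdot\frac{n-\Delta}{\Delta+6}.
\end{equation}
Moreover, with $\Delta_1=\sum_i\Ln_i^2(1-\Ln_i)$ and $\Delta_2=\Delta-\Delta_1\ge0$,
\begin{equation}\label{eq:mean2}
\Eo\ge\frac{n}{\big(1+\sqrt{\Delta_1+1}+\sqrt{\Delta_2+1}\,\big)^2}.
\end{equation}
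\end{theorem}}}
\medskip

Roughly, $\Delta_1$ measures the learnability missing from well-learned modes, and $\Delta_2$ measures the budget that goes elsewhere. If $\Delta\to\infty$ and one of the two parts is $o(\Delta)$, Equation~\ref{eq:mean2} gives $\Eo\ge(1-o(1))\,n/\Delta$, with no loss in the constant.

The second theorem concerns a typical training set and a typical test point.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{theorem}[Overfitting is typical]\label{thm:tail}
In the same setting, let $t\ge1$ and suppose that $\eta=t(\Delta+1)/n\le1$. Then
\[
\PP_{\D,x}\big(N(x)\le t\big)\le15\,\eta\Big(3+\log\frac1\eta\Big).
\]
\end{theorem}}}
\medskip

For example, if $\Delta+1\le n/300$, the median noise gain is at least $n/(300(\Delta+1))$.

The theorem also controls the prediction error. Given $\D$ and $x$, the prediction is Gaussian, so for $\epsilon>0$, any target $f$ and any $c>0$,
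\[
\PP\big(|\hat f(x)-f(x)|\le c\big)\le\PP\big(N(x)\le t\big)+\frac{c}{\epsilon\sqrt t}.
\]
Take $t=\sqrt{n/(\Delta+1)}$. Along any sequence of problems with a fixed noise level, $n\to\infty$ and $\Delta=o(n)$, the error tends to infinity \emph{in probability}. This is a strong form of catastrophic overfitting in the sense of \citet{mallinar}.

\medskip
\noindent\textbf{Sketch of proofs.}
After the ridge is absorbed into the features, $\Ln_i^\D$ is a diagonal entry of the orthogonal projector onto the span of the training features. Each new sample adds one unit vector to this span. That vector must lie partly in modes that are usually learned but happen to be missing, or partly in modes that are usually not learned. Either option offers only about $\Delta$ dimensions. The vectors contributed by different samples therefore have mean squared overlap at least of order $1/\Delta$. A squared overlap is the product of two leave-one-out weights, and this gives Theorem~\ref{thm:mean}.

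For Theorem~\ref{thm:tail}, we add $m$ test points at once and take the wedge product of the vectors they contribute. In the language of the Fermi gas, this is an $m$-particle state. Every $m$-subset of the pooled sample has such a state. The subsets with small noise gain satisfy a Bessel inequality, as if their states were orthogonal. Small slack leaves room for few such states, so by exchangeability the test points are unlikely to form one of these subsets.

\section{Examples}\label{sec:examples}

The following examples limit every natural strengthening of the two theorems.

\begin{proposition}\label{prop:examples}
In (a)--(d) the ridge is zero. In (a), (c) and (d), $M\ge n+2$ is arbitrary, and the kernel has $M$ modes, each with $\Ln_i=n/M$.
\begin{enumerate}[(a)]
\item \emph{The order is right.} There is a problem with
\[
\Eo-1=\frac{M-n}{M-n-1}\cdot\frac{n-\Delta}{\Delta}.
\]
\item \emph{A constant must be lost.} There is a sequence of problems with $\Delta\to\infty$ and
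\[
(\Eo-1)\Big/\frac{n-\Delta}{\Delta}\longrightarrow0.728\ldots
\]
\item \emph{The tail is right up to the logarithm.} For every $t\ge1$ with $\eta=t(\Delta+1)/n\le1$, there is a problem with $\PP(N(x)\le t)\ge\eta/24$.
\item \emph{There is no converse.} With all learnabilities and eigenvalues held fixed, $\Eo$ can be arbitrarily large.
\item \emph{Eigenvalues do not suffice.} For every summable spectrum and every $\gamma\in(0,1)$, there is a problem with that spectrum and $\Eo\le1+\gamma$ for all $n$ and $\delta$.
\item \emph{The theorems are specific to KRR.} The linear estimator
\[
\tilde f(x)=\frac1n\sum_{j=1}^n\sum_{i=1}^n\phi_i(x)\phi_i(x_j)\,y_j
\]
has mean learnability one on the first $n$ modes and zero on the rest, yet it has $\Eo=2$.
\end{enumerate}
\end{proposition}

Parts (a), (c) and (d) use Gaussian features multiplied by a scale. Parts (b) and (e) use histogram kernels. By (a), Equation~\ref{eq:mean} is attained up to a factor $2+o(1)$ as $\Delta\to\infty$, for any limiting value of $\Delta/n$. By (e), the passage from eigenvalues to learnabilities is more than a change of variables. The two versions of Equation~\ref{eq:pred} agree under universality, but only the version with true learnabilities remains a lower bound without it.

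\section{Vignettes}\label{sec:vignettes}

\subsection{A speed limit for learning curves}

Under universality, \citet{simon} find $d\Ln_i/dn=\Eo\,\Ln_i(1-\Ln_i)/n$, so modes are learned abruptly only when noise is overfit. There is an exact counterpart. Write $\Ln_i(n)$ for the learnability at sample size $n$, and let $\Ln_0(n)=n-\sum_{i\ge1}\Ln_i(n)$ be the unspent budget.

\begin{corollary}\label{cor:speed}
For every kernel, distribution and ridge, with $\Eo$ taken at sample size $n$ and $0/0=0$,
\[
\sum_{i\ge0}\frac{\big(\Ln_i(n+1)-\Ln_i(n)\big)^2}{\Ln_i(n+1)}\le\frac{\Eo}{n+1},
\qquad
\sum_{i\ge1}\frac{\big(\Ln_i(n)-\Ln_i(n-1)\big)^2}{1-\Ln_i(n-1)}\le\frac{\Eo-1}{n}.
\]
\end{corollary}

Consider $M$ modes, zero ridge and a design of full rank. If $M\le n$, then $\Ln_0(n)=n-M$, and the first sum is $1/(n+1-M)$. If $M\ge n$, the increments in the second sum add up to one and the denominators add up to $M-n+1$. By Cauchy--Schwarz, that sum is at least $1/(M-n+1)$. These two observations give exactly the bounds in Equation~\ref{eq:known}.

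\subsection{A bias--variance tradeoff}

The conservation law allows $n$ samples to learn $n$ eigenfunctions with almost no bias. Theorem~\ref{thm:mean} gives the cost.

\begin{corollary}\label{cor:bias}
Let $S$ be any set of $n$ modes, and let $\hat f_i$ be the predictor trained on target $\phi_i$. If $\frac1n\sum_{i\in S}\|\phi_i-\E\hat f_i\|^2\le b\le1$, then
\[
\Eo-1\ge\frac{(1-\sqrt b)^2}{4\sqrt b+12/n}.
\]
\end{corollary}

The exponent is optimal. The problem in Proposition~\ref{prop:examples}(a) has $\sqrt b=1-n/M$, and $\Eo-1\to(1-\sqrt b)/\sqrt b$ as $n\to\infty$ at fixed $n/M<1$.

\subsection{The double descent peak at most test points}

For finitely many features, we can separate the randomness of the training set from that of the test point.

\begin{corollary}\label{cor:peak}
Suppose that there are $M$ modes, $\delta=0$, and $\Kb_{\D\D}$ has rank $\min(n,M)$ almost surely. Let $d=|M-n|+1$, $t\ge1$ and $\eta=td/n\le1$. For every $u>0$, with probability at least $1-e^{-ud}$ over $\D$,
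\[
p\{x:N(x)\le t\}\le6\,\eta\Big(2+u+\log\frac1\eta\Big).
\]
\end{corollary}

Thus, when $d\ll n$, the peak of order $n/d$ in the theorem of \citet{holz} appears at most test points, with probability exponentially close to one in $d$. No assumption on the features is needed beyond those of his theorem.

\subsection{Peaks at sharp drops in the spectrum}

\citet{simon} attribute double descent to a sharp drop of the eigenvalues near index $n$. By Proposition~\ref{prop:examples}(e), this requires some assumption on the eigenfunctions. A weak one on the first $n$ modes is enough.

\begin{corollary}\label{cor:gap}
Suppose that there are at least $n$ modes, and that for some $s>0$ every unit-norm $f\in\mathrm{span}(\phi_1,\dots,\phi_n)$ satisfies $p\{|f|\le s\}\le\zeta$. Then
\[
\frac\Delta n\le8\zeta+12\left(\frac{\delta+\sum_{i>n}\lambda_i}{s^2\,n\lambda_n}\right)^{1/3}.
\]
\end{corollary}

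When the right side tends to zero as $n\to\infty$, Theorem~\ref{thm:tail} shows that the noise gain diverges in probability. The remaining modes may be infinite in number, heavy-tailed, and arbitrarily dependent on the leading ones.

\section{Conclusions}

For KRR with i.i.d.\ inputs, overconfidence forces overfitting. It does so at the rate the eigenlearning framework predicts, up to constants, and when the slack is small it does so at typical test points. Two questions remain open. What is the best constant in Equation~\ref{eq:mean}, within $[1/2,0.73)$? Can the logarithm in Theorem~\ref{thm:tail} be removed?

\appendix

\section{Proofs: slack and the projector picture}\label{app:setup}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Part (a) follows from $\Ln_i\in[0,1]$ and $\sum_i\Ln_i\le n$. For (b), use $\Delta\le\sum_{i\in S}(1-\Ln_i^2)$ and $1-\Ln_i^2\le2(1-\Ln_i)$. The first claim of (c) is Cauchy--Schwarz. The second follows on substituting $\sum_i\Ln_i=\min(n,M)$.
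\end{proof}

\subsection{The ridgeless limit}\label{app:limit}

Let $\psi(x)=(\sqrt{\lambda_i}\phi_i(x))_i\in\ell^2$, and let $\Psi$ have columns $\psi(x_1),\dots,\psi(x_n)$, so that $\Kb_{\D\D}=\Psi^\top\Psi$. The vectors $\mathbf k_{\D x}$ and $\boldsymbol\phi_i$ lie in the range of $\Psi^\top$, which is the range of $\Kb_{\D\D}$.

Hence, as $\delta\downarrow0$, the weights $\ell(x)$ converge to their ridgeless values, and each $\Ln_i^\D$ increases to its ridgeless value. By monotone convergence, so do $\Ln_i$, $\sum_i\Ln_i\Ln_i^\D$, and $\sum_i\Ln_i^j$ for $j=1,2,3$. We work with $\delta>0$ below and indicate where the limit is taken.

\subsection{Projectors and dual vectors}

Let $x_1,x_2,\dots$ be i.i.d.\ from $p$. We identify a sample with its index set, so $\D=\{1,\dots,n\}$. In $\ell^2\oplus\ell^2$, set
\[
z_j=\big(\psi(x_j),\sqrt\delta\,\mathbf e_j\big),\qquad v_i=(\mathbf e_i,0),
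\]
where the $\mathbf e_j$ are standard basis vectors. We call the second summand the \emph{ridge space}.

For a finite index set $S$, the vectors $(z_j)_{j\in S}$ have the invertible Gram matrix $\Kb_{SS}+\delta\,\Id$. Let $P_S$ be the orthogonal projector onto their span. Then $\Ln_i^S=\langle v_i,P_Sv_i\rangle$. Define the deterministic operator
\[
B=\sum_i\Ln_i\,v_iv_i^\top,\qquad 0\preceq B\preceq\Id,\qquad\Tr B\le n,
\]
using the learnabilities at sample size $n$. For $|S|=n$, put
\[
g_S=\Tr P_S(\Id-B)=n-\sum_i\Ln_i\Ln_i^S .
\]
Since $\Tr B\le n$, we have
\begin{equation}\label{eq:g}
0\le\Tr(\Id-P_S)B\le g_S,\qquad\E\,g_S=\Delta.
\end{equation}

For a finite index set $X$, let $G=(\Kb_{XX}+\delta\,\Id)^{-1}$ and $u_j=\sum_{k\in X}G_{jk}z_k$. These vectors are dual to the $z_j$, and $\langle u_j,u_k\rangle=G_{jk}$. If $I\subseteq X$ and $S=X\setminus I$, then $(u_j)_{j\in I}$ is a basis of the range of $P_X-P_S$. The $(I,S)$ block of $G(\Kb_{XX}+\delta\,\Id)=\Id$ gives
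\begin{equation}\label{eq:block}
\big[G_{II}^{-1}G_{IS}\big]_{aj}=-\ell_j^S(x_a)\qquad(a\in I,\ j\in S),
\end{equation}
where $\ell^S$ denotes the weights of KRR trained on $S$.

We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm. For a projector $P$ and a symmetric $H$, we will use $\|PHP\|_F^2\le\|HP\|_F^2=\Tr PH^2$.

\section{Proofs: the bound on the mean}\label{app:mean}

Take $C=\{1,\dots,n-1\}$ and $X=\{1,\dots,n+1\}$. For $a\in\{n,n+1\}$, let $q_a$ be the unit vector in the direction of $(\Id-P_C)z_a$. Define
\[
\rho=\langle q_n,q_{n+1}\rangle,\qquad r=\E\rho^2,\qquad r'=\frac{1+nr}{n+1}.
\]
The Gram matrix of the two vectors $(\Id-P_C)z_a$ is a Schur complement, and its inverse is the corresponding $2\times2$ block of $G$. With Equation~\ref{eq:block}, this gives
\begin{equation}\label{eq:rho}
\rho^2=\frac{G_{n,n+1}^2}{G_{nn}G_{n+1,n+1}}
=\ell_n^{X\setminus\{n+1\}}(x_{n+1})\;\ell_{n+1}^{X\setminus\{n\}}(x_n).
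\end{equation}
By exchangeability, each factor on the right has mean square $(\Eo-1)/n$. Therefore
\begin{equation}\label{eq:r}
nr\le\Eo-1 .
\end{equation}

At $\delta=0$, define $r$ as the mean of the product in Equation~\ref{eq:rho}. Equation~\ref{eq:r} still holds. The product lies in $[0,1]$ and converges pointwise as $\delta\downarrow0$, so $r$ is continuous at $\delta=0$. It therefore suffices to bound $r$ from below when $\delta>0$.

Let $Q=P_\D-P_C=q_nq_n^\top$ and $Q^+=P_X-P_\D$. We also need the vectors
\[
\tilde q_a=\frac{(\Id-P_C)(\psi(x_a),0)}{\|(\Id-P_C)z_a\|},\qquad a\in\{n,n+1\}.
\]
Each is $q_a$ with its $a$th ridge coordinate set to zero. Given $x_1,\dots,x_{n-1}$, they are i.i.d.\ and lie in the range of $\Id-P_C$. Their inner product is $\rho$. Hence the operator
\[
A=\E\big[\tilde q_n\tilde q_n^\top\mid x_1,\dots,x_{n-1}\big]
\]
satisfies $A=(\Id-P_C)A(\Id-P_C)$ and $\E\|A\|_F^2=r$.

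\begin{lemma}\label{lem:two}
Let $H=c_0\Pi+\sum_{i\ge1}c_iv_iv_i^\top$, where $\Pi$ projects onto the ridge space and the $c_i$ are bounded and deterministic. Then
\begin{equation}\label{eq:up}
(\E\Tr Q^+H)^2\le r'\;\E\Tr P_XH^2 .
\end{equation}
If $c_0=0$ and $\sum_ic_i^2<\infty$, then also
\begin{equation}\label{eq:down}
(\E\Tr QH)^2\le r\;\E\Tr(\Id-P_C)H^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
T=\sum_{j\in X}\big(P_X-P_{X\setminus\{j\}}\big)=\sum_{j\in X}\frac{u_ju_j^\top}{G_{jj}}.
\]
The operator $H$ is invariant under permutations of the ridge coordinates. Exchangeability and Equation~\ref{eq:rho} therefore give
\[
\E\Tr TH=(n+1)\,\E\Tr Q^+H,\qquad\E\|T\|_F^2=(n+1)(1+nr).
\]
Since $\Tr TH=\Tr(T\,P_XHP_X)$, Cauchy--Schwarz gives Equation~\ref{eq:up}.

If $c_0=0$, then $H$ vanishes on the ridge space, so
\[
\E\Tr QH=\E\langle\tilde q_n,H\tilde q_n\rangle=\E\Tr\big(A\,(\Id-P_C)H(\Id-P_C)\big).
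\]
Cauchy--Schwarz gives Equation~\ref{eq:down}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\alpha=\E\Tr Q^+(\Id-B)$ and $\beta=\E\Tr QB$. Both lie in $[0,1]$.

\emph{Step 1: $\alpha+\beta\ge1-2r$.}
We have $Q^+=q^+q^{+\top}$ with $q^+=(q_{n+1}-\rho q_n)/\sqrt{1-\rho^2}$. Expand $(1-\rho^2)\langle q^+,Bq^+\rangle$ and use $0\preceq B\preceq\Id$ to get
\[
\langle q^+,Bq^+\rangle\le\langle q_{n+1},Bq_{n+1}\rangle-2\rho\,\langle q_n,Bq_{n+1}\rangle+2\rho^2 .
\]
Given $x_1,\dots,x_{n-1}$, the mean of
$\rho\,\langle q_n,Bq_{n+1}\rangle=\langle\tilde q_{n+1},\tilde q_n\rangle\langle\tilde q_n,B\tilde q_{n+1}\rangle$
is $\Tr(ABA)\ge0$. Taking expectations gives $1-\alpha\le\beta+2r$.

\emph{Step 2: upper bounds on $\alpha$ and $\beta$.}
Because $\E\langle v_i,P_\D v_i\rangle=\Ln_i$,
\[
\E\Tr(\Id-P_\D)B^2=\Delta_1,
\qquad
\E\Tr P_\D(\Id-B)^2=n-2\sum_i\Ln_i^2+\sum_i\Ln_i^3=\Delta_2 .
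\]
Apply Equation~\ref{eq:up} with $H=\Id-B$ and Equation~\ref{eq:down} with $H=B$. We have $P_X=P_\D+Q^+$ and $\Id-P_C=\Id-P_\D+Q$, and $H^2\preceq H$ in both cases. Hence
\begin{equation}\label{eq:ab}
\alpha\le\sqrt{r'(\Delta_2+\alpha)},\qquad\beta\le\sqrt{r(\Delta_1+\beta)}.
\end{equation}

\emph{Step 3: Equation~\ref{eq:mean}.}
By Equation~\ref{eq:r}, it suffices to show that $nr\ge(n-\Delta)/(2(\Delta+6))$. This is clear if $r\ge1/4$, so assume $r<1/4$.

Put $s=\alpha+\beta\ge1-2r>0$. Equation~\ref{eq:ab} and Cauchy--Schwarz give $s^2\le(r+r')(\Delta+s)$. Since $s^2/(\Delta+s)$ increases with $s$,
\[
r+r'\ge\frac{(1-2r)^2}{\Delta+1-2r}\ge\frac{1-4r}{\Delta+1}.
\]
Multiplying by $(n+1)(\Delta+1)$ and rearranging gives
\[
n-\Delta\le r\,(2n\Delta+6n+\Delta+5)\le2nr(\Delta+6),
\]
where the last step uses $\Delta+5\le6n$.

\emph{Step 4: Equation~\ref{eq:mean2}.}
Let $y=\sqrt{(1+nr)/n}$, so that $\max(r,r')\le y^2\le\Eo/n$. Steps 1 and 2 give
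\[
1-2y^2\le y\big(\sqrt{\Delta_1+1}+\sqrt{\Delta_2+1}\big).
\]
If $y\le1/2$, then $2y^2\le y$, and so $y\ge1/(1+\sqrt{\Delta_1+1}+\sqrt{\Delta_2+1})$. If $y>1/2$, this inequality holds trivially.
\end{proof}

\section{Proofs: the lower tail}\label{app:tail}

\subsection{A Bessel inequality}

\begin{lemma}\label{lem:bessel}
Let $(u_I)$ be a finite family of nonzero vectors in a Euclidean space. Set $q_I=u_I/\|u_I\|$ and
\[
\nu_I=\sum_J\frac{\langle u_I,u_J\rangle^2}{\|u_I\|^4}.
\]
For every symmetric operator $\Gamma$,
\[
\sum_I\frac{\langle q_I,\Gamma q_I\rangle^2}{\nu_I}\le\|\Gamma\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $c_I=\langle q_I,\Gamma q_I\rangle/\nu_I$ and $T=\sum_Ic_Iq_Iq_I^\top$. The sum to be bounded is $\Sigma=\sum_Ic_I^2\nu_I=\Tr T\Gamma$. Using $ab\le(a^2+b^2)/2$ in each term,
\[
\|T\|_F^2=\sum_{I,J}\frac{c_I\langle u_I,u_J\rangle}{\|u_I\|^2}\cdot\frac{c_J\langle u_I,u_J\rangle}{\|u_J\|^2}\le\sum_Ic_I^2\nu_I=\Sigma .
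\]
Thus $\Sigma\le\sqrt\Sigma\,\|\Gamma\|_F$.
\end{proof}

\subsection{A moment inequality}

For $1\le k\le n$, define
\[
\omega_k(\D)=\E_x\left[\frac1{1+\frac kn N(x)}\right].
\]

\begin{lemma}\label{lem:moment}
For every $\delta\ge0$, every $\theta\in(0,1]$, and all integers $1\le k\le n$ and $m\ge1$,
\begin{equation}\label{eq:moment}
\E_\D\left[\theta^{\,g_\D}\left(\frac{(k+1)\,\omega_k(\D)}{m+g_\D+\theta k}\right)^{m}\right]\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The integrand is bounded by $(k+1)^m$ and converges pointwise as $\delta\downarrow0$, by Appendix~\ref{app:limit}. We may therefore assume $\delta>0$.

Let $X=\{1,\dots,n+m\}$, $C=\{1,\dots,n-k\}$ and $Y=X\setminus C$. Then $|Y|=k+m$, and $(u_j)_{j\in Y}$ is a basis of the range $V$ of $P_X-P_C$. For an $m$-subset $I\subseteq Y$, write $S(I)=X\setminus I$ and
\[
u_I=\bigwedge_{j\in I}u_j\in\textstyle\bigwedge^mV,
\qquad\text{so that}\qquad
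\langle u_I,u_J\rangle=\det G_{IJ}.
\]
We apply Lemma~\ref{lem:bessel} to this family. Let $H=\Id-(1-\theta)B$, let $Z$ be the compression of $H^{1/2}$ to $V$, and take $\Gamma=\bigwedge^mZ$. Three quantities need to be estimated.

\emph{The weights $\nu_I$.}
Let $R=G_{II}^{-1}G_{IY}$. By Cauchy--Binet, Hadamard's inequality and Equation~\ref{eq:block},
\begin{equation}\label{eq:nu}
\nu_I=\sum_{\substack{J\subseteq Y\\|J|=m}}\det\big(G_{II}^{-1}G_{IJ}\big)^2=\det(RR^\top)
\le\prod_{a\in I}\Big(1+\sum_{j\in Y\setminus I}\ell_j^{S(I)}(x_a)^2\Big).
\end{equation}

\emph{The diagonal entries of $\Gamma$.}
Convexity gives $\theta^{s}\le1-(1-\theta)s$ for $s\in[0,1]$. For a unit vector $w$, the spectral theorem and Jensen's inequality then give
\[
\langle w,H^{1/2}w\rangle\ge\langle w,\theta^{B/2}w\rangle\ge\theta^{\langle w,Bw\rangle/2}.
\]
Choose an orthonormal basis $w_1,\dots,w_m$ of the range of $P_X-P_{S(I)}$ that diagonalizes the compression of $H^{1/2}$ to that range. Then $q_I=\pm w_1\wedge\dots\wedge w_m$. The $w_a$ lie in the range of $\Id-P_{S(I)}$, so Equation~\ref{eq:g} gives $\sum_a\langle w_a,Bw_a\rangle\le g_{S(I)}$. Hence
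\begin{equation}\label{eq:diag}
\langle q_I,\Gamma q_I\rangle^2=\prod_{a=1}^m\langle w_a,H^{1/2}w_a\rangle^2\ge\theta^{\,g_{S(I)}} .
\end{equation}

\emph{The norm of $\Gamma$.}
The number $\|\Gamma\|_F^2$ is the $m$th elementary symmetric polynomial of the eigenvalues of $Z^2$. It is therefore at most $(\Tr Z^2)^m/m!$. Write $H=(\Id-B)+\theta B\preceq\Id$, and note that $P_{S(I)}-P_C$ is a projector of rank $k$. For every $I$,
\[
\Tr Z^2\le\Tr(P_X-P_{S(I)})H+\Tr(P_{S(I)}-P_C)H\le m+g_{S(I)}+\theta k .
\]
So, for every $I$,
\begin{equation}\label{eq:norm}
0<\|\Gamma\|_F^2\le\frac{(m+g_{S(I)}+\theta k)^m}{m!}.
\end{equation}

Divide the inequality of Lemma~\ref{lem:bessel} by $\|\Gamma\|_F^2$, and apply Equations~\ref{eq:diag} and~\ref{eq:norm} to each term. For every realization of the inputs, we obtain
\[
\sum_I\frac{m!\;\theta^{\,g_{S(I)}}}{\nu_I\,(m+g_{S(I)}+\theta k)^m}\le1 .
\]
All $\binom{k+m}{m}$ terms have the same mean, and $m!\binom{k+m}m\ge(k+1)^m$.

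Consider the term $I=\{n+1,\dots,n+m\}$, for which $S(I)=\D$. Its $m$ inputs are i.i.d.\ given $\D$. With $F=Y\setminus I$, Equation~\ref{eq:nu} gives
\[
\E[1/\nu_I\mid\D]\ge\omega_F(\D)^m,
\qquad\text{where}\qquad
\omega_F(\D)=\E_x\Big[\Big(1+\sum_{j\in F}\ell_j(x)^2\Big)^{-1}\Big].
\]
This proves Equation~\ref{eq:moment} with $\omega_F$ in place of $\omega_k$.

Since $g_\D$ is symmetric in the training inputs, the same bound holds for every $k$-subset $F$ of $\D$. The average of $\sum_{j\in F}\ell_j(x)^2$ over such $F$ is $\frac knN(x)$. By Jensen's inequality for $s\mapsto s^m$ and $s\mapsto1/(1+s)$, the average of $\omega_F^m$ is at least $\omega_k^m$. Averaging the bound over $F$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

Let $k=\lfloor n/t\rfloor$. Since $1\le t\le n$, we have $1\le k\le n$. If $N(x)\le t$, then $\frac knN(x)\le1$, so
\begin{equation}\label{eq:markov}
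p\{x:N(x)\le t\}\le2\,\omega_k(\D).
\end{equation}
Set $\theta=(\Delta+1)/(k+1)$ and $\tau=\log(1/\theta)$. Because $k+1>n/t$, we have $\theta\le\eta\le1$. Define
\[
W=e^{-2}(k+1)\,\omega_k(\D)-g_\D-\theta k,
\qquad
\mathcal A_m=\{\tau g_\D\le m\le W\}\quad(m\ge1).
\]
On $\mathcal A_m$, the integrand of Equation~\ref{eq:moment} is at least $e^{-m}e^{2m}$. Hence $\PP(\mathcal A_m)\le e^{-m}$.

Either $\lfloor W\rfloor\le\tau g_\D$, or $\lfloor W\rfloor\ge1$ and $\mathcal A_{\lfloor W\rfloor}$ occurs. In both cases,
\[
W\le1+\tau g_\D+\sum_{m\ge1}m\,\mathbf 1_{\mathcal A_m}.
\]
Since $\sum_mme^{-m}<1$ and $\E g_\D=\Delta$, we get $\E W\le2+\tau\Delta$. Using $\theta k\le\Delta+1$,
\[
(k+1)\,\E\omega_k\le e^2(3+2\Delta+\tau\Delta)\le e^2(\Delta+1)(3+\tau).
\]
Equation~\ref{eq:markov} now gives $\PP(N(x)\le t)\le2e^2\,\theta\,(3+\log(1/\theta))$. The right side increases with $\theta$ on $(0,1]$, and $2e^2<15$. \qed

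\section{Proofs: the examples}

\textbf{Scaled Gaussian features.}
Let $x=(\xi,\sigma)$, where $\xi\sim\mathcal N(0,\Id_M)$. The scale $\sigma$ is independent of $\xi$, and equals $1$ with probability $\pi$ and $s>0$ otherwise. Let
\[
K(x,x')=\frac{\sigma\sigma'\langle\xi,\xi'\rangle}{\E\sigma^2}.
\]
The modes are $\sigma\xi_i/\sqrt{\E\sigma^2}$, and every eigenvalue is $1$.

Let $\Xi$ be the $M\times n$ matrix of training vectors $\xi$. At zero ridge, $\Ln_i^\D$ is the $i$th diagonal entry of the projector onto the range of $\Xi$. This projector has mean $(n/M)\,\Id$. For all $\pi$ and $s$, therefore,
\[
\Ln_i=\frac nM,\qquad\Delta=\frac{n(M-n)}M,\qquad\frac{n-\Delta}\Delta=\frac n{M-n}.
\]
The weights are $\ell_j(x)=(\sigma/\sigma_j)\,[(\Xi^\top\Xi)^{-1}\Xi^\top\xi]_j$. The inverse Wishart mean is $\E(\Xi^\top\Xi)^{-1}=\Id_n/(M-n-1)$ for $M\ge n+2$, so
\begin{equation}\label{eq:wishart}
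\E[N(x)\mid\sigma]=\sigma^2\,\E[\sigma^{-2}]\,\frac n{M-n-1}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Take $\pi=1$ in Equation~\ref{eq:wishart}.

\medskip\noindent\textbf{Part (b).}
Split $[0,1]$, with the uniform distribution, into $n$ equal cells. Let $K(x,x')$ be $1$ if $x$ and $x'$ share a cell, and $0$ otherwise. The modes are the normalized cell indicators. Ridgeless KRR averages the labels in the test point's cell, and predicts zero if that cell is empty.

Thus $\Ln_i=1-(1-1/n)^n$, and
\[
\frac{n-\Delta}n\to(1-e^{-1})^2,\qquad\frac{n-\Delta}\Delta\to0.6654\ldots
\]
If the test cell contains $m\ge1$ training points, then $N(x)=1/m$. The count $m$ converges in law to a Poisson variable of mean one, so
\[
\Eo-1\to e^{-1}\sum_{m\ge1}\frac1{m\cdot m!}=0.4848\ldots
\]
The ratio of the last two limits is $0.728\ldots$

\medskip\noindent\textbf{Part (c).}
Take $\pi=\eta/12$ and $s^2=1/\pi$, so that $\E\sigma^{-2}\le2\pi$. We have $\Delta+1\le M-n+1\le3(M-n-1)$. Equation~\ref{eq:wishart} gives
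\[
\E[N(x)\mid\sigma=1]\le\frac{t(\Delta+1)}{6(M-n-1)}\le\frac t2 .
\]
By Markov's inequality, $\PP(N(x)\le t)\ge\pi/2=\eta/24$.

\medskip\noindent\textbf{Part (d).}
Take $\pi=1/2$ and let $s\to\infty$. Then $\E\sigma^2\,\E\sigma^{-2}\to\infty$, so $\Eo\to\infty$ by Equation~\ref{eq:wishart}.

\medskip\noindent\textbf{Part (e).}
Let $p$ be uniform on $[0,1]$. Choose disjoint intervals of positive length, one per eigenvalue, with total length $\gamma$. Let the $\phi_i$ be their normalized indicators. If $x$ lies in an interval containing $m\ge1$ training points, those points have equal weights in $[0,1/m]$, and all other weights vanish. So $N(x)\le1$ on the intervals, and $N(x)=0$ elsewhere.

\medskip\noindent\textbf{Part (f).}
For target $\phi_i$ with $i\le n$, we have $\E\langle\phi_i,\tilde f\rangle=\E\phi_i(x_1)^2=1$. For $i>n$ the inner product is zero. The mean noise gain is
\[
\frac1n\,\E\Big(\sum_{i\le n}\phi_i(x)\phi_i(x_1)\Big)^2=1 .
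\]
This completes the proof of Proposition~\ref{prop:examples}. \qed

\section{Proofs: the vignettes}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
We have $\E\Tr P_S\Pi=\Ln_0(|S|)$. For finitely supported $(c_i)$, Lemma~\ref{lem:two} therefore reads
\begin{align*}
\Big(\sum_{i\ge0}c_i\big(\Ln_i(n+1)-\Ln_i(n)\big)\Big)^2&\le r'\sum_{i\ge0}c_i^2\,\Ln_i(n+1),\\
\Big(\sum_{i\ge1}c_i\big(\Ln_i(n)-\Ln_i(n-1)\big)\Big)^2&\le r\sum_{i\ge1}c_i^2\,\big(1-\Ln_i(n-1)\big).
\end{align*}
Both inequalities pass to $\delta=0$. They show that an increment vanishes whenever the corresponding weight on the right does. On any finite set of the remaining indices, take $c_i$ to be the increment divided by its weight. The two sums in the corollary are then at most $r'$ and $r$. Equation~\ref{eq:r} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Projecting onto $\phi_i$ gives $(1-\Ln_i)^2\le\|\phi_i-\E\hat f_i\|^2$. By the triangle inequality in $\R^S$, we get $\sum_{i\in S}\Ln_i^2\ge n(1-\sqrt b)^2$. Hence $n-\Delta\ge n(1-\sqrt b)^2$ and $\Delta\le2n\sqrt b$. Substitute these into Equation~\ref{eq:mean}.
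\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
If $M\le n$, then every $\Ln_i^\D$ equals one, so $g_\D=n-M$. If $M\ge n$, then $\sum_i\Ln_i^\D=\sum_i\Ln_i=n$, so
\[
g_\D=\sum_i\Ln_i^\D(1-\Ln_i)\le M-n.
\]
In both cases, $g_\D\le d-1$ almost surely.

Apply Lemma~\ref{lem:moment} with $k=\lfloor n/t\rfloor$, $\theta=\eta$ and $m=\lceil d\log(1/\eta)+ud\rceil$. Since $\theta k\le d$,
\[
\E\left(\frac{(k+1)\,\omega_k}{m+2d-1}\right)^m\le\eta^{-d}.
\]
By Markov's inequality, outside an event of probability at most $\eta^{-d}e^{-m}\le e^{-ud}$,
\[
(k+1)\,\omega_k\le e\,(m+2d-1)\le e\,d\,\big(2+u+\log(1/\eta)\big).
\]
Now use Equation~\ref{eq:markov}, $d/(k+1)\le\eta$ and $2e<6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By Appendix~\ref{app:limit}, we may assume $\delta>0$. Let $\gamma>0$ be the cube root in the statement. We may assume $\gamma<1$, since otherwise the bound is trivial. Let $\Phi=(\phi_i(x_j))_{i,j\le n}$ and $z=s^2\gamma^2n$. Let $n_0$ be the number of eigenvalues of $\Phi^\top\Phi$ below $z$.

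\emph{Step 1: $\E n_0\le n(4\zeta+5\gamma)$.}
Form $\Phi'$ by deleting the last $\lfloor\gamma n\rfloor$ columns of $\Phi$. Let $d_j$ be the distance from column $j$ of $\Phi'$ to the span of its other columns. That span has codimension greater than $\gamma n$. So $d_j^2$ is a sum of more than $\gamma n$ terms $f(x_j)^2$, where the functions $f$ have unit norm, lie in the span of the first $n$ modes, and are independent of $x_j$.

By Markov's inequality, with probability at least $1-2\zeta$, at least half of these terms exceed $s^2$. In that case $d_j^2\ge s^2\gamma n/2$. The Schur complement formula gives $[(\Phi'^\top\Phi'+z\,\Id)^{-1}]_{jj}\le1/(z+d_j^2)$. The mean number of eigenvalues of $\Phi'^\top\Phi'$ below $z$ is therefore at most
\[
2z\,\E\Tr(\Phi'^\top\Phi'+z\,\Id)^{-1}\le2n(2\zeta+2\gamma).
\]
By interlacing, restoring the deleted columns adds at most $\gamma n$ such eigenvalues.

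\emph{Step 2: the unlearned part of the first $n$ modes.}
Write $\Kb_{\D\D}+\delta\,\Id=\Kb_1+\Kb_2$, where $\Kb_1\succeq\lambda_n\Phi^\top\Phi$ is the contribution of the first $n$ modes. Then
\[
\sum_{i\le n}(1-\Ln_i^\D)=\Tr\Kb_2(\Kb_1+\Kb_2)^{-1}=\sum_{a=1}^nc_a^\top\Kb_2c_a
\]
for any basis $(c_a)$ of $\R^n$ that is orthonormal for the form $\Kb_1+\Kb_2$. Each term is at most one.

Choose the first $n-n_0$ basis vectors inside the spectral subspace where $\Phi^\top\Phi\succeq z\,\Id$. By simultaneous diagonalization, we can make them orthogonal in the Euclidean sense too. They satisfy $\|c_a\|^2\le1/(\lambda_nz)$, so the sum is at most $n_0+\Tr\Kb_2/(\lambda_nz)$.

Finally, $\E\Tr\Kb_2=n(\delta+\sum_{i>n}\lambda_i)=\gamma n\cdot\lambda_nz$. Hence $\sum_{i\le n}(1-\Ln_i)\le n(4\zeta+6\gamma)$, and Proposition~\ref{prop:basic}(b) completes the proof.
\end{proof}

\end{document}
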